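# Portal Nodes Screening without False Positives or Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Chang, Li and Wang (2019) screen for the influential (portal) nodes of a network autoregression model with $N$ nodes and $T$ periods. Their guarantee needs a marginal signal condition, eigenvalue bounds and, in general, $T$ polynomial in $N$. We remove these requirements. We assume a known network with at least one non-portal node, a solvable model, and i.i.d. centered sub-Gaussian covariates and errors. Let $b_j$ be the influential power of node $j$ times the norm of its follower weights. Let $\varrho\ge0$ measure the strength of the covariates, and let $s$ bound the number of portal nodes near any one node. If $T\gtrsim s^2\log N$, a procedure based on convex programs finds, with high probability, every node with $b_j^4+\varrho^2b_j^2\gtrsim\log N/T$ and selects no non-portal node. For $\varrho$ bounded away from one, this boundary is minimax optimal over networks up to a constant factor. For $\varrho=0$, $s\le N^{1/3}$ and $\log N\ll T\ll s^2\log N$, no procedure attains it.

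KEY WORDS: Network Autoregression; Portal Nodes Screening; Exact Recovery; Minimax Lower Bound.

## 1. INTRODUCTION

On a social platform, a small group of accounts often drives the activity of many others. Zhu, Chang, Li and Wang (2019), henceforth ZCLW, describe this by a network autoregression model (NAM) in which each node $j$ has its own influential power $d_j$. Nodes with $d_j\ne0$ are called *portal nodes*, and ZCLW look for them by ranking a marginal $R^2$. Their main theorem has three assumptions besides sub-Gaussianity:

- The population $R^2$ of each portal node is at least of order $N^{\zeta-1}$.
- The eigenvalues of the response covariance lie between a constant and $O(N^\tau)$, with $\tau<\min\{\zeta,1/2\}$.
- $T$ is of order $(N^{2-2\zeta}\log N)^\xi$ for some $\xi>1$.

It concludes that all portal nodes are retained in a set of size $O(N^{1+\tau-\zeta})$.

Later work on influential nodes mostly concerns a single cross-section. Peng (2019) uses a two-stage Lasso with instruments, under restrictions on the network. Ma et al. (2025) use forward selection, and Wu et al. (2022) relate influence to nodal attributes. For panels without a known network, Brownlees and Mesters (2021) and Kapetanios et al. (2021) detect dominant units from the precision matrix and from residual variances, respectively.

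The closest methods come from graphical models. Ghoshal and Honorio (2018) identify the terminal vertices of an acyclic structural equation model from the diagonal of the precision matrix. Daskalakis et al. (2025) learn Gaussian acyclic models with equal error variances without a bound on the condition number. Their task is harder, since the graph is unknown. Their polynomial-time method needs bounded variances, and its sample size contains the product $k^4b_{\min}^{-4}\log N$, where $k$ bounds the number of parents and $b_{\min}$ is the smallest edge weight. Kelner et al. (2024) repair the Lasso for certain ill-conditioned Gaussian designs by successively lowering the penalties of some variables. We draw on these ideas. To our knowledge, none of these works gives the detection boundary for the NAM, which may have feedback cycles and unbounded variances.

We first show that the measure of ZCLW needs far fewer periods than their theorem requires, but that its size bound is uninformative. We then give a new procedure. In the setting of the abstract, it recovers the portal set *exactly* with high probability once
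$$T\ge C\Big\{s^2+\max_{j:\,d_j\ne0}\frac1{b_j^4+\varrho^2b_j^2}\Big\}\log N .$$
The constant $C$ depends only on the sub-Gaussian constant. Covariates may be absent, and the total number of portal nodes may be of order $N$. If some portal nodes are too weak to be seen, the others are still found.

Section 2 presents the model, the procedure and the main theorem. Section 3 gives lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2. PORTAL NODES SCREENING

### 2.1. Model and Notations

Let $W=(w_{ij})$ be the row-normalized adjacency matrix of a known network on $N\ge2$ nodes. Thus $w_{ij}>0$ when $i$ follows $j$, and $w_{ii}=0$. A node that follows nobody has a zero row. The NAM is
$$Y_t=WDY_t+Z_t\gamma+\mathcal E_t,\qquad t=1,\dots,T, \tag{2.1}$$
where $D=\mathrm{diag}(d_1,\dots,d_N)$, the matrix $Z_t\in\mathbb R^{N\times p}$ has rows $Z_{it}^\top$, and $\mathcal E_t=(\varepsilon_{it})_i$. We allow $0\le p\le N$. If $j$ has no followers, then $d_j$ does not enter the model and we set it to zero. The portal set is $\mathcal M=\{j:d_j\ne0\}$. Throughout, $S=I-WD$ is invertible and at least one node lies outside $\mathcal M$.

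**(C1)** (Sub-Gaussian Distribution) The vectors $(Z_{it}^\top,\varepsilon_{it})^\top$ are i.i.d. with mean zero and nonsingular covariance $\mathrm{diag}(\Sigma_Z,\sigma_e^2)$. Every linear combination $x$ of their entries satisfies $Ee^x\le\exp\{K^2\mathrm{var}(x)/2\}$.

This is the distributional condition of ZCLW, with centering and orthogonality made explicit. Put $U_t=Z_t\gamma+\mathcal E_t$ and $\sigma^2=\mathrm{var}(U_{it})$. Then $U_t=SY_t$ and $\Sigma_Y=\mathrm{cov}(Y_t)=\sigma^2(S^\top S)^{-1}$.

We drop the index $t$ for a generic period, so that $Y_j$ and $Z_{jl}$ are the response and the $l$th covariate of node $j$. Vector norms are $|\cdot|_1$ and $|\cdot|_2$, and $e_j$ is the $j$th coordinate vector. For random variables, $\langle x,y\rangle=E(xy)$ and $\|x\|^2=E(x^2)$. A subscript $n$ denotes the corresponding average over periods $1,\dots,n$.

Let $f_j=W_{\cdot j}/|W_{\cdot j}|_2$, with $f_j=0$ if $j$ has no followers. Define
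$$b_j=d_j|W_{\cdot j}|_2,\qquad \varrho=\max_{l\le p}|\mathrm{corr}(Z_{jl},U_j)|,\qquad \Delta_j=b_j^4+\varrho^2b_j^2,$$
with $\varrho=0$ if $p=0$. We call $\Delta_j$ the *signal* of node $j$.

Let $\mathcal N_j$ consist of the nodes $k\ne j$ that $j$ follows or that share a follower with $j$. Let $\mathcal P_j$ be the set of portal nodes that lie in $\mathcal N_j$ or are followed by a member of $\mathcal N_j$. The *local sparsity* is
$$s=\max\{1,|\mathcal P_1|,\dots,|\mathcal P_N|\}.$$
It is at most $\max\{1,|\mathcal M|\}$. On networks of bounded degree it is bounded, however many portal nodes there are.

### 2.2. The Marginal Measure

Stack the $T$ periods. The measure $\widehat R_j^2$ of ZCLW is the squared cosine between the stacked vector $(W_{\cdot j}Y_{jt})_t$ and the span of the stacked responses and covariates. Its population version $R_j^2$, their equation (2.7), is the same squared cosine under the inner product $E(x^\top y)$. We set both to zero if $j$ has no followers. Let $\kappa=\lambda_{\max}(\Sigma_Y)/\mathrm{tr}(\Sigma_Y)$.

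**Proposition 1.** *Assume (C1). There is a constant $C$, depending only on $K$, $p$ and $\sigma/\sigma_e$, such that $\max_jR_j^2\le C\kappa$. If $T\ge C\log N$, then with probability at least $1-1/N$,*
$$\max_j|\widehat R_j-R_j|\le C\sqrt{\kappa\log N/T}.$$

The proof is in Appendix A.2. Suppose that $\min_{j\in\mathcal M}R_j^2\ge c\asymp N^{\zeta-1}$ and that the eigenvalue bounds of ZCLW hold, so that $\kappa=O(N^{\tau-1})$. Then thresholding $\widehat R_j^2$ at $c/2$ retains $\mathcal M$ with probability at least $1-1/N$ as soon as
$$T\gtrsim N^{\max\{\tau-\zeta,0\}}\log N .$$
This replaces the requirement $(N^{2-2\zeta}\log N)^\xi$.

**Remark 1.** The proposition also gives $R_j^2=O(N^{\tau-1})$. If the threshold has exact order $N^{\zeta-1}$ and a portal node exists, then $\zeta\le\tau$. So the restriction $\tau<\zeta$ of ZCLW has to be dropped, after which their size bound $N^{1+\tau-\zeta}$ is at least $N$.

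Moreover, a portal node can be invisible to the marginal measure. If $\gamma=0$ and two isolated mutual followers have $d_1=-d_2$, then $R_1=R_2=0$ however large $|d_1|$ is.

### 2.3. Screening by Residual Variances

Since $Se_j=e_j-b_jf_j$, the best linear predictor of $Y_j$ from the other responses has residual variance
$$\sigma^2/(1+b_j^2). \tag{2.2}$$
All non-portal nodes therefore share the value $\sigma^2$, and all portal nodes fall below it.

The difficulty is to estimate (2.2). The regression can involve $N-1$ nonzero coefficients. Its design can also be arbitrarily ill-conditioned, because $\lambda_{\min}(\Sigma_Y)\le\sigma^2/(1+\max_jb_j^2)$.

We summarize the followers of $j$ by $F_j=f_j^\top Y$ and use predictors
$$x_j(\theta)=aF_j+\sum_{k\in\mathcal N_j}v_kY_k,\qquad\theta=(a,v).$$
Let $n=\lfloor T/2\rfloor$, and let $\delta>0$ be a tuning parameter. For a set $\mathcal A$ of nodes already selected and $j\notin\mathcal A$, define
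$$\mathrm{pen}(\theta)=\frac{a^2}{100}+100\,\delta\,|v_{\mathcal A^c}|_1,\qquad
\widehat\theta_j(\mathcal A)\in\mathop{\arg\min}_{\mathrm{pen}(\theta)\le1/2}\frac{\|Y_j-x_j(\theta)\|_n^2}{1-\mathrm{pen}(\theta)}. \tag{2.3}$$
Put $\widehat\sigma_j^2(\mathcal A)=\|Y_j-x_j(\widehat\theta_j(\mathcal A))\|_n^2$. The program is convex, since its objective is a convex quadratic over a positive concave function. As in the scaled Lasso (Sun and Zhang, 2012), $\sigma$ need not be known.

**Algorithm 1**

1. Start with $\mathcal A=\emptyset$. While
$$\min_{j\notin\mathcal A}\widehat\sigma_j^2(\mathcal A)<(1-100\delta)\max_{j\notin\mathcal A}\widehat\sigma_j^2(\mathcal A),$$
add a minimizing node to $\mathcal A$. Call the final set $\widehat{\mathcal A}$ and the final maximum $\widehat\sigma^2$.

2. For each $j\notin\widehat{\mathcal A}$ and $l\le p$, put $H_{jl}=f_j^\top Z_{\cdot l}$. Let $\widetilde x_{jl}=x_j(\widetilde\theta)$, where $\widetilde\theta$ maximizes $\langle H_{jl},x_j(\theta)\rangle_n$ subject to
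$$\|x_j(\theta)\|_n\le2\widehat\sigma,\qquad |v_{\widehat{\mathcal A}^c}|_1\le\delta^{-1/2}.$$
Flag $j$ if, for some $l$, the uncentered sample correlation of $Z_{jl}$ and $\widetilde x_{jl}$ over periods $n+1,\dots,T$ exceeds $2\delta$ in absolute value. An undefined correlation counts as zero.

3. Return $\widehat{\mathcal M}$, the union of $\widehat{\mathcal A}$ and the flagged nodes.

The optima are attained, and ties may be broken by any measurable rule.

**Remark 2.** Step 1 need not estimate (2.2) accurately for every node at once. The *strongest* portal node not yet selected always has penalized coefficients $v_k$ bounded by one, so its residual variance can be estimated. Each selected node leaves the penalty, which removes the ill-conditioning it caused. The ridge term handles the collinearity of $F_j$ with the $Y_k$.

Step 2 uses the covariates as instruments. The covariates of a non-portal node are uncorrelated with every other node's response.

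### 2.4. Screening Consistency Property

We need one further condition, in which $C_0$ is a sufficiently large constant depending only on $K$.

**(C2)** (Sample Size) $\delta\ge C_0\sqrt{\log N/T}$ and $s\delta\le10^{-6}$.

With $\delta=C_0\sqrt{\log N/T}$, Condition (C2) says that $T$ exceeds a constant multiple of $s^2\log N$. The numerical constants are chosen to make the proof easy to check.

**Theorem 1.** *Assume (C1) and (C2). With probability at least $1-1/N$,*
$$\{j:\Delta_j\ge(500\delta)^2\}\subset\widehat{\mathcal M}\subset\mathcal M. \tag{2.4}$$
*In particular, take $\delta=C_0\sqrt{\log N/T}$. There is a constant $C$ depending only on $K$ such that $P(\widehat{\mathcal M}=\mathcal M)\ge1-1/N$ whenever*
$$T\ge C\big(s^2+\max_{j\in\mathcal M}\Delta_j^{-1}\big)\log N. \tag{2.5}$$

The proof is in Appendix A.3. The theorem places no bound on the degrees, on $\max_j|d_j|$, or on the eigenvalues or diagonal of $\Sigma_Y$. Program (2.3) changes only when a member of $\mathcal N_j$ is selected. On the event in the proof, the algorithm therefore solves at most $(s+p+1)N$ convex programs.

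For comparison, Proposition 2 of ZCLW considers portal nodes with $|W_{\cdot j}|_2^2\asymp N^\zeta$. If their powers are bounded away from zero, (2.5) reduces to $T\gtrsim s^2\log N$ for every $\zeta$, and the conclusion is exact recovery.

**Remark 3.** Node-specific intercepts and covariate means can be removed by differencing disjoint pairs of periods. This halves $T$ and preserves (2.1), (C1) and $\Delta_j$.

## 3. OPTIMALITY OF THE SCREENING BOUNDARY

Take $p=1$ and $\gamma=\varrho\in[0,1)$, with independent $Z_{it}\sim N(0,1)$ and $\varepsilon_{it}\sim N(0,1-\varrho^2)$. We say that a rule $\widetilde{\mathcal M}$ *fails at level* $\beta>0$ unless
$$\{j:|b_j|\ge\beta\}\subset\widetilde{\mathcal M}\subset\mathcal M .$$
The rule may be randomized, may know $W$, $\varrho$, $\beta$ and $s$, and may use unlimited computation. All parameters may vary with $N$.

**Theorem 2.** *In each case below, every rule fails at level $\beta$ with probability at least $1/2-o(1)$, as $N\to\infty$, for some $d$ of the stated kind.*

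*(a) The network is any one in which at least $\sqrt N$ nodes have followers. There is one portal node, with $b_j=\beta$, and $T\beta^2\le\frac12(1-\varrho^2)\log N$.*

*(b) The network consists of $\lfloor N/2\rfloor$ disjoint pairs of mutual followers. Each pair contains one portal node, with $b_j=\beta$, so that $s=1$. In addition, $T(\beta^4+\varrho^2\beta^2)\le\frac12(1-\varrho^2)\log N$.*

*(c) The network is the one given in Appendix A.4, and $\varrho=0$. The local sparsity is $s=|\mathcal M|\in[2,N^{1/3}]$, and $\beta^2\le\min\{1/2,\ s\log N/(16T)\}$.*

The proof is in Appendix A.4. Let $\varrho$ be bounded away from one. Part (b) shows that the boundary $\Delta_j\asymp\log N/T$ in (2.4) cannot be improved uniformly over networks. It also shows that (2.5) is the minimax sample size for exact recovery whenever $s^2\le\max_{j\in\mathcal M}\Delta_j^{-1}$. If $\varrho$ is also bounded away from zero, part (a) shows that the boundary is optimal on *each* network with at least $\sqrt N$ followed nodes.

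Part (c) concerns (C2). Suppose that $\log N\ll T\ll s^2\log N$. The largest $\beta$ allowed in (c) then satisfies $\beta^4T/\log N\to\infty$. Hence no rule achieves (2.4) with $\delta\asymp\sqrt{\log N/T}$, whatever the constants. So for $\varrho=0$ and $s\le N^{1/3}$, the order $s^2\log N$ is necessary for (2.4).

## 4. CONCLUDING REMARKS

The screening theorem of ZCLW has been improved in three respects.

- Their own measure retains the portal set with $T\gtrsim N^{\max\{\tau-\zeta,0\}}\log N$.
- Under (C1) and (C2), Algorithm 1 has no false positives with high probability and needs neither a marginal signal nor eigenvalue bounds.
- Its detection boundary and its sample size condition are optimal in the senses of Section 3.

Several questions remain. First, when $\varrho=0$ the fourth power in $\Delta_j$ is a worst-case rate, and particular networks may allow a better one. Second, part (c) of Theorem 2 uses portal nodes weaker than $\beta$. We do not claim that $s^2$ is necessary when all portal nodes are strong. Third, (C1) excludes lagged responses and unequal error variances. Finally, our constants are conservative, and a practical choice of them calls for numerical work that is not attempted here.

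## APPENDIX

### A.1. Useful Lemmas

We use two standard results. By independence, the bound in (C1) extends to all linear combinations of one period's covariates and errors.

*Bernstein's inequality* (Vershynin, 2018, Sections 2.7–2.8). For two such combinations $x,y$ and $0<\delta\le1$,
$$P\big(|\langle x,y\rangle_n-\langle x,y\rangle|>\delta\|x\|\|y\|\big)\le2e^{-c_Kn\delta^2}. \tag{A.1}$$

*Matrix deviation inequality* (Liaw et al., 2017; Vershynin, 2018, Section 9.1). Let $\sigma=1$, let $\mathcal B$ be a symmetric subset of the unit ball of $\mathbb R^N$, and let $g\sim N(0,I_N)$. For $u>0$, with probability at least $1-2e^{-u^2}$,
$$\sup_{z\in\mathcal B}\big|\|z^\top U\|_n-|z|_2\big|\le C_Kn^{-1/2}\Big(E\sup_{z\in\mathcal B}z^\top g+u\Big). \tag{A.2}$$

Algorithm 1 is invariant to rescaling $Y$ or any covariate by a positive constant. In this subsection and in A.3, we therefore take $\sigma=1$ and $\|Z_{jl}\|=1$. Write $\varrho_l=\langle Z_{jl},U_j\rangle$. Since $E(UY^\top)=(S^{-1})^\top$,
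$$\langle(Sz)^\top U,\ w^\top Y\rangle=z^\top w\qquad\text{for all }z,w\in\mathbb R^N. \tag{A.3}$$

**Lemma 1.** *Let $r_j=(U_j-b_jf_j^\top U)/(1+b_j^2)$.*

*(i) We have $\|r_j\|^2=1/(1+b_j^2)$, and $\langle r_j,x_j(\theta)\rangle=0$ for all $\theta$.*

*(ii) We have $r_j=Y_j-x_j(\theta^*)$, where $a^*=b_j/(1+b_j^2)$ and $|v_k^*|\le|b_k|(1+b_j^2)^{-1/2}$.*

*(iii) For all $\theta$, $\langle Z_{jl},x_j(\theta)\rangle=b_j\langle H_{jl},x_j(\theta)\rangle$.*

*(iv) We have $f_j^\top U+b_jU_j=x_j(\theta^\circ)$, where $a^\circ=1$ and $|v_k^\circ|\le|b_k|(1+b_j^2)^{1/2}$.*

*Proof.* We have $(1+b_j^2)r_j=(Se_j)^\top U$ and $f_j^\top e_j=0$. In particular, $x_j(\theta)$ does not involve $Y_j$, and (i) follows from (A.3).

The coefficient of $Y_k$ in $(Se_j)^\top SY$ is $(e_j-b_jf_j)^\top(e_k-b_kf_k)$. It equals $1+b_j^2$ for $k=j$. Otherwise it equals $-b_jf_j^\top e_k-b_kf_k^\top(e_j-b_jf_j)$. This gives (ii) with
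$$v_k^*=b_kf_k^\top(e_j-b_jf_j)/(1+b_j^2),$$
which vanishes for $k\notin\mathcal N_j\cup\{j\}$.

Similarly, the coefficient of $Y_k$ in $(f_j+b_je_j)^\top SY$ is zero for $k=j$. Otherwise it is $f_j^\top e_k+v_k^\circ$, where $v_k^\circ=-b_kf_k^\top(f_j+b_je_j)$. This gives (iv).

Finally, $x=x_j(\theta)$ is linear in $U$. Hence $\langle Z_{jl},x\rangle=\varrho_l\langle U_j,x\rangle$ and $\langle H_{jl},x\rangle=\varrho_l\langle f_j^\top U,x\rangle$. Now (i) gives (iii). ∎

**Lemma 2.** *Under (C1) and (C2), there is an event $\mathcal G$, determined by the first $n$ periods, with $P(\mathcal G)\ge1-1/(2N)$, on which the following holds. For all $j,l,\theta$, with $x=x_j(\theta)$ and $g\in\{r_j,H_{jl}\}$,*
$$\big|\|x\|_n-\|x\|\big|\le2\sqrt s\,\delta\|x\|+\delta|v_{\mathcal M^c}|_1, \tag{A.4}$$
$$|\langle g,x\rangle_n-\langle g,x\rangle|\le2\sqrt s\,\delta\|x\|+\delta|v_{\mathcal M^c}|_1, \tag{A.5}$$
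$$\big|\|r_j\|_n^2-\|r_j\|^2\big|\le\delta. \tag{A.6}$$

*Proof.* We split off a low-dimensional part, as in the covariance splitting used by Kelner et al. (2024). Let $\Pi_j$ be the $L^2$ projection on the span of $F_j$ and $\{Y_k:k\in\mathcal P_j\}$. This span has dimension at most $s+1$. It contains $Y_k$ for $k\in\mathcal N_j\cap\mathcal M$. By (2.1), it also contains $Y_k-U_k$ for every $k\in\mathcal N_j$. Therefore
$$x=\Pi_jx+\sum_{k\in\mathcal N_j\setminus\mathcal M}v_k(I-\Pi_j)U_k .$$

Let $\mathcal D$ collect, over all $j$, an orthonormal basis of this span and the variables $(I-\Pi_j)U_k$ for $k\in\mathcal N_j$. It is a nonrandom family of at most $2N^2$ variables $z^\top U$ with $|z|_2\le1$. The display writes $x$ as a combination of members of $\mathcal D$ whose coefficients have $\ell_1$ norm at most $2\sqrt s\|x\|+|v_{\mathcal M^c}|_1$.

The symmetric convex hull of the vectors $z$ has Gaussian width $O(\sqrt{\log N})$. So (A.2) with $u^2=\log(8N)$, together with homogeneity, gives (A.4). Next apply (A.1) to all pairs $(g,\phi)$ with $\phi\in\mathcal D$, and to the pairs $(r_j,r_j)$. There are $O(N^4)$ such pairs, and all the variables have norm at most one. For $C_0$ large, a union bound gives (A.5) and (A.6) outside an event of probability $1/(4N)$. ∎

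**Lemma 3.** *On $\mathcal G$, the following holds for every $\mathcal A\subset\mathcal M$ and $j\notin\mathcal A$. Write $b=\max_{k\notin\mathcal A}|b_k|$ and $\widehat\sigma_j^2=\widehat\sigma_j^2(\mathcal A)$.*

*(i) We have $\widehat\sigma_j^2\ge\|r_j\|^2-0.02$.*

*(ii) If $|b_j|=b$ or $b\le1$, then $\widehat\sigma_j^2\le\|r_j\|^2+0.02$.*

*(iii) If $b\le1$, then $\big|\widehat\sigma_j^2-\|r_j\|^2\big|\le6\delta+b^2/8$.*

*Proof.* Write $\widehat\theta=(\widehat a,\widehat v)$ for $\widehat\theta_j(\mathcal A)$, and set
$$(\alpha,u)=\widehat\theta-\theta^*,\qquad h=x_j(\widehat\theta-\theta^*),\qquad\eta=\delta|\widehat v_{\mathcal M^c}|_1 .$$
Since $v^*$ vanishes off $\mathcal M$, we have $\eta=\delta|u_{\mathcal M^c}|_1$. The constraint in (2.3) gives $\eta\le1/200$. Put
$$\Lambda=\widehat\sigma_j^2-\|r_j\|_n^2=\|h\|_n^2-2\langle r_j,h\rangle_n .$$

*Part (i).* By (A.4), $\|h\|_n+\eta\ge(1-2\sqrt s\delta)\|h\|$. Squaring gives $\|h\|_n^2\ge\frac38\|h\|^2-\eta$. By (A.5) and Lemma 1(i),
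$$2|\langle r_j,h\rangle_n|\le4\sqrt s\delta\|h\|+2\eta\le\tfrac18\|h\|^2+32s\delta^2+2\eta .$$
Hence
$$\Lambda\ge\tfrac14\|h\|^2-3\eta-\delta. \tag{A.7}$$
Together with (A.6), this proves (i).

*Part (ii).* In either case, Lemma 1(ii) gives $|v_k^*|\le1$ for $k\notin\mathcal A$. Also $|a^*|\le1/2$. Thus $\mathrm{pen}(\theta^*)\le1/400+100s\delta\le0.003$, and $\theta^*$ is feasible. The optimal value $\nu$ of (2.3) therefore satisfies
$$\widehat\sigma_j^2\le\nu\le(\|r_j\|^2+\delta)/0.997\le\|r_j\|^2+0.02 .$$

*Part (iii).* Now $\|r_j\|^2\in[1/2,1]$, so (i) and the last display give $\nu\in[1/4,2]$. We have $\widehat\sigma_j^2=\nu\{1-\mathrm{pen}(\widehat\theta)\}$ and $\|r_j\|_n^2\ge\nu\{1-\mathrm{pen}(\theta^*)\}$. Hence
$$\Lambda\le\nu\{\mathrm{pen}(\theta^*)-\mathrm{pen}(\widehat\theta)\}.$$
Let $\mathcal K=(\mathcal N_j\cap\mathcal M)\setminus\mathcal A$, so that $|\mathcal K|\le s$. Since $\alpha^2\le2\widehat a^2+2a^{*2}$ and $|a^*|\le b$,
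$$\mathrm{pen}(\theta^*)-\mathrm{pen}(\widehat\theta)\le\frac{b^2}{50}-\frac{\alpha^2}{200}+100\delta|u_{\mathcal K}|_1-100\eta .$$

The model itself supplies the compatibility bound needed here. Let $z$ be the sign vector of $u$ on $\mathcal K$, extended by zero. Then $|Sz|_2\le|z|_2+\sum_{k\in\mathcal K}|b_k|\le\sqrt s+sb$. Applying (A.3) to $h=(\alpha f_j+u)^\top Y$ gives
$$|u_{\mathcal K}|_1=\langle(Sz)^\top U,h\rangle-\alpha z^\top f_j\le(\sqrt s+sb)\|h\|+\sqrt s|\alpha| .$$
By the arithmetic–geometric mean inequality and $s\delta\le10^{-6}$,
$$100\delta\sqrt s|\alpha|\le\frac{\alpha^2}{200}+5\cdot10^5s\delta^2\le\frac{\alpha^2}{200}+\frac\delta2,$$
$$100\delta(\sqrt s+sb)\|h\|\le\frac{\|h\|^2}{16}+8\cdot10^4\delta^2(s+s^2b^2)\le\frac{\|h\|^2}{16}+\frac\delta2+\frac{b^2}{100}.$$
Put $q=2\delta+0.06b^2$. Using $\nu\in[1/4,2]$, we obtain
$$\Lambda\le\tfrac18\|h\|^2+q-25\eta. \tag{A.8}$$
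Twice (A.8) minus (A.7) gives $\Lambda\le2q+\delta$. Twice (A.7) minus (A.8) gives $\Lambda\ge-q-2\delta$. So $|\Lambda|\le5\delta+0.12b^2$, and (A.6) completes the proof. ∎

### A.2. Proof of Proposition 1

Let $Q_1,\dots,Q_p$ be the columns of $N^{-1/2}Z\Sigma_Z^{-1/2}$. They are orthonormal under $E(x^\top y)$. With $\bar g=\mathrm{tr}(S^{-1})/N$, the residual of $Y$ on these columns is
$$Y^\circ=Y-\bar gZ\gamma=(S^{-1}-\bar gI)Z\gamma+S^{-1}\mathcal E .$$
Since $|\bar g|$ is at most the operator norm of $S^{-1}$, the covariance of $Y^\circ$ has largest eigenvalue at most $4\lambda_{\max}(\Sigma_Y)$. Its trace is at least $\sigma_e^2\mathrm{tr}(\Sigma_Y)/\sigma^2$. Put $Q_0=Y^\circ/(E|Y^\circ|_2^2)^{1/2}$. As $\kappa\ge1/N$,
$$\|f_j^\top Q_l\|^2\le4\kappa\sigma^2/\sigma_e^2\qquad(0\le l\le p).$$

Let $y=Y_j/\|Y_j\|$ and $u_l=\langle y,f_j^\top Q_l\rangle$. Then $R_j^2=|u|_2^2\le C\kappa$. The sample version is
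$$\widehat R_j=|\widehat\Gamma^{-1/2}\widehat u|_2/\|y\|_T,\qquad\widehat u_l=\langle y,f_j^\top Q_l\rangle_T,\qquad\widehat\Gamma_{lm}=\sum_i\langle Q_{li},Q_{mi}\rangle_T .$$
Apply (A.1) to all these products, with a deviation $\delta'$ equal to a large multiple of $\sqrt{\log N/T}$. With probability at least $1-1/N$, for all $j$, we have $|\widehat u-u|_2\le C\delta'\sqrt\kappa$ and $|\|y\|_T^2-1|\le\delta'$. On the same event,
$$|(\widehat\Gamma-I)_{lm}|\le\delta'\sum_i\|Q_{li}\|\|Q_{mi}\|\le\delta' .$$
For $T\ge C\log N$ we have $(p+1)\delta'\le1/2$. It follows that $|\widehat R_j-R_j|\le C\delta'\sqrt\kappa$. ∎

### A.3. Proof of Theorem 1

We work on $\mathcal G$.

**Step 1 selects only portal nodes.** Suppose that the current set satisfies $\mathcal A\subset\mathcal M$, and let $b=\max_{k\notin\mathcal A}|b_k|$. Every non-portal node lies outside $\mathcal A$, and at least one exists.

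If $b>1$, Lemma 3(i) gives every non-portal node a value $\widehat\sigma_j^2\ge0.98$. By Lemma 3(ii), a node with $|b_j|=b$ has a value at most $0.52$. The loop therefore continues and adds a portal node.

If $b\le1$, Lemma 3(iii) and $1/(1+b^2)\le1-b^2/2$ give
$$\min_{j\notin\mathcal A}\widehat\sigma_j^2\le1-\tfrac38b^2+6\delta,\qquad\min_{j\notin\mathcal M}\widehat\sigma_j^2\ge1-\tfrac18b^2-6\delta. \tag{A.9}$$
When $b^2>48\delta$, the first bound is below the second, so every minimizer is a portal node. When $b^2\le48\delta$, all values lie in $[1-60\delta,1+12\delta]$, so the loop stops. By induction, $\widehat{\mathcal A}\subset\mathcal M$.

**Step 1 leaves only weak nodes.** At termination $b\le1$. The stopping rule and (A.9) give
$$1-\tfrac38b^2+6\delta\ge(1-100\delta)(1-\tfrac18b^2-6\delta)\ge1-\tfrac18b^2-106\delta .$$
Therefore
$$b_k^2\le448\delta\qquad\text{for all }k\notin\widehat{\mathcal A}. \tag{A.10}$$
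Lemma 3(iii) now gives $|\widehat\sigma^2-1|\le62\delta$.

**Step 2 flags no non-portal node.** Condition on the first $n$ periods. Each $\widetilde x_{jl}$ is then a fixed linear combination of responses, and the remaining periods are independent of it. If $\widetilde x_{jl}=0$, it causes no flag.

Otherwise, standardize it and apply (A.1) to the second moments of $(Z_{jl},\widetilde x_{jl})$ over the remaining periods. With conditional probability at least $1-1/(2N)$, all these moments are accurate to within $\delta$, for all $j$ and $l$. We work on this event as well. If $j\notin\mathcal M$, the population correlation is zero by Lemma 1(iii). The sample correlation is then at most $\delta/(1-\delta)<2\delta$ in absolute value.

**Step 2 flags every remaining node with a large signal.** Let $j\notin\widehat{\mathcal A}$ satisfy $\Delta_j\ge(500\delta)^2$. By (A.10),
$$\varrho|b_j|\ge(500^2-448^2)^{1/2}\delta\ge220\delta,\qquad\text{and hence}\qquad\varrho\ge10\sqrt\delta .$$
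Choose $l$ with $|\varrho_l|=\varrho$, and let $\theta^\circ$ be as in Lemma 1(iv). By (A.10),
$$|v^\circ_{\widehat{\mathcal A}^c}|_1\le22s\sqrt\delta\le\delta^{-1/2}.$$
Since $v^\circ$ vanishes off $\mathcal M$, (A.4) gives
$$\|x_j(\theta^\circ)\|_n\le(1+2\sqrt s\delta)(1+b_j^2)^{1/2}\le2\widehat\sigma .$$
Thus both $\theta^\circ$ and $-\theta^\circ$ are feasible in Step 2. Moreover, $\langle H_{jl},x_j(\theta^\circ)\rangle=\varrho_l$.

For any feasible $\theta$, put $x=x_j(\theta)$. Then (A.4) gives
$$\|x\|\le(2\widehat\sigma+\sqrt\delta)/(1-2\sqrt s\delta)\le3,$$
and (A.5) gives
$$|\langle H_{jl},x\rangle_n-\langle H_{jl},x\rangle|\le6\sqrt s\delta+\sqrt\delta\le2\sqrt\delta .$$
By optimality, $\langle H_{jl},\widetilde x_{jl}\rangle\ge\varrho-4\sqrt\delta\ge\varrho/2$. By Lemma 1(iii), the population correlation of $Z_{jl}$ and $\widetilde x_{jl}$ is at least $\varrho|b_j|/6\ge36\delta$ in absolute value. The sample correlation is then at least $35\delta/(1+\delta)>2\delta$ in absolute value, so $j$ is flagged.

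This proves (2.4) with probability at least $1-1/N$. For $C\ge10^{12}C_0^2$, condition (2.5) implies both (C2) and $\min_{j\in\mathcal M}\Delta_j\ge(500\delta)^2$. This gives exact recovery. ∎

### A.4. Proof of Theorem 2

In every model below, $WD$ is nilpotent, so $\det S=1$. In (a) and (b), a rule that does not fail recovers $\mathcal M$ exactly. For the testing inequalities used, see Tsybakov (2009, Chapter 2).

**(a)** For each node $j$ with followers, let $P_j$ be the law of the data when $j$ is the only portal node and $b_j=\beta$. Let $P_0$ be the law when $d=0$. Given $Z$ and $Y_j$, the other responses under $P_j$ are shifted by $\beta f_jY_j$ relative to $P_0$. Also $EY_j^2=1$. Hence
$$\mathrm{KL}(P_j\,\|\,P_0)=\frac{T\beta^2}{2(1-\varrho^2)}\le\tfrac14\log N .$$
There are at least $\sqrt N$ hypotheses. By Fano's inequality, the average error probability is at least
$$1-\frac{\frac14\log N+\log2}{\frac12\log N}=\frac12-o(1).$$

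**(b)** Edge reversal under equal variances is known to give a fourth-power bound; see Daskalakis et al. (2025). We compute the effect of the covariates.

In the pair $\{1,2\}$, let node 1 be the portal node, so that $Y_1=U_1$ and $Y_2=\beta U_1+U_2$. The residuals computed under the reversed model are
$$(Y_1-\beta Y_2-\varrho Z_1,\ Y_2-\varrho Z_2)=(\varepsilon_1-\beta^2U_1-\beta U_2,\ \varepsilon_2+\beta U_1).$$
Their expected squared norm is $2(1-\varrho^2)+\beta^4+2\varrho^2\beta^2$. The divergence between the two orientations is therefore
$$\frac{T(\beta^4+2\varrho^2\beta^2)}{2(1-\varrho^2)}\le\tfrac12\log N .$$
By the Bretagnolle–Huber inequality, the Bayes error for a fair choice of orientation is at least $\frac14e^{-\mathrm{KL}}\ge\frac14N^{-1/2}$.

Choose the orientations of all pairs independently and fairly. The posterior factorizes over the pairs. So any rule is correct on all of them with probability at most $(1-\frac14N^{-1/2})^{\lfloor N/2\rfloor}\to0$.

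**(c)** We use a sparse mixture of the kind familiar from precision matrix estimation (Ren et al., 2015). Let $V_1,V_2$ be disjoint subsets of $\{3,\dots,N\}$, each of size $\lfloor N/2\rfloor-1$. Node 1 follows node 2 and all of $V_1$. Node 2 follows node 1 and all of $V_2$. There are no other edges. Each followed node has a single follower, so the model reads
$$Y_1=b_2Y_2+\sum_{k\in V_1}b_kY_k+U_1,\qquad Y_2=b_1Y_1+\sum_{k\in V_2}b_kY_k+U_2,\qquad Y_k=U_k\quad(k\ge3).$$

Put $m=s-1$, and draw a uniform $m$-subset $B$ of $V_1$. Set
$$b_1=\beta,\qquad b_k=\beta\{m(1-\beta^2)\}^{-1/2}\quad(k\in B),$$
and let all other $b_k$ be zero. Then $|\mathcal M|=|\mathcal P_1|=s$. Let $\bar P_1$ be the resulting mixture law of the data. Define $\bar P_2$ by exchanging $(1,V_1)$ with $(2,V_2)$.

For every $B$, the pair $(Y_1,Y_2)$ has equal variances $1/(1-\beta^2)$ and correlation $\beta$. Let $P_0$ give $(Y_1,Y_2)$ this law, independently of all other variables, whose law is unchanged. Note that $P_0$ is invariant under the exchange.

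The conditional law of $Y_2$ given the other variables, namely $N(\beta Y_1,1)$, is the same under $P_0$ and under each component of $\bar P_1$. Hence the one-period likelihood ratio $L_B$ involves only the two standard normal variables
$$y=(1-\beta^2)^{1/2}Y_1,\qquad x_B=m^{-1/2}\sum_{k\in B}Y_k,$$
whose correlation changes from $0$ to $\beta$. Mehler's formula gives $L_B=\sum_{i\ge0}\beta^ih_i(y)h_i(x_B)$, where the $h_i$ are the orthonormal Hermite polynomials. With $J=|B\cap B'|$, it follows that
$$E_0(L_BL_{B'})=\sum_{i\ge0}(\beta^2J/m)^i\le\exp(2\beta^2J/m),$$
where we used $\beta^2\le1/2$.

By assumption, $2T\beta^2/m\le\frac14\log N$. For independent $B$ and $B'$, the variable $J$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4). Since $m\le N^{1/3}$,
$$1+\chi^2(\bar P_1\,\|\,P_0)\le E\,N^{J/4}\le\Big(1+\frac{mN^{1/4}}{|V_1|}\Big)^m\le\exp\Big(\frac{m^2N^{1/4}}{|V_1|}\Big)\to1 .$$
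The same bound holds for $\bar P_2$. So the total variation distance between $\bar P_1$ and $\bar P_2$ tends to zero.

A rule that does not fail must select node 1 under $\bar P_1$ and omit it under $\bar P_2$. Its two average failure probabilities therefore sum to at least $1-o(1)$. ∎
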